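# Gradient-based Competitive Learning: The Price of a Sparse Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive layers represent their input by prototypes, which are linked by the Hebbian rule. A gradient-based formulation adds the norm of the resulting adjacency matrix to the quantization error, in order to favor a simple graph. This paper asks how much accuracy a simple graph costs in high dimension. For Gaussian inputs in $\mathbb R^d$ and a fixed rate, it is proved that if the winning prototype has at most $Md$ neighbors on average, then the error per feature exceeds Shannon's limit by at least $c/\log M$. The constant does not depend on $d$, and the bound is attained up to a factor $\log\log M$. Consequently, even a polynomially small edge penalty raises the excess error from $O(\log d/d)$ to at least $c/\log d$. The underlying geometric problem is solved up to constants. For $2d\le N\le e^{cd}$, the least normalized second moment of a polytope with at most $N$ facets exceeds that of the ball by a factor $1+\Theta(1/\log(N/d))$.

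## 1 Topology as a cost of clustering

A prototype-based clustering method produces two things. The first is a quantizer, which replaces an observation by its nearest prototype. The second is a graph, which records which prototypes are neighbors. Competitive Hebbian Learning builds the graph by linking the two prototypes closest to each observation, and so recovers the part of the Delaunay graph supported by the data [1]. Cirrincione, Barbiero, Ciravegna and Randazzo [2] train their vanilla and dual competitive layers with a loss that scores both objects:

$$\mathcal L=\mathcal Q+\lambda\|E\|_2 . \tag{1}$$

Here $\mathcal Q$ is the quantization error and $E$ is the Hebbian adjacency matrix. The two terms conflict. A small error calls for round Voronoi cells, whereas every facet of a cell is an edge of the graph.

Quantization theory has mostly studied the first term alone. The ball has the least normalized second moment, and Zador showed that optimal quantizers come within a factor $1+O(1/d)$ of it [3, 4]. Zamir and Feder expressed the inefficiency of a cell as its divergence from a Gaussian [5]. Recently, Liu obtained a lower bound for lattice cells that depends on the number of facets, by decomposing the cell into pyramids [6]. In high dimension, however, comparing each pyramid with a circular cone improves on the ball only by a factor $1+O(\log d/d)$. On the constructive side, products of short codes are known to approach Shannon's limit [7].

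A related literature approximates the ball by polytopes. Exponentially many facets are needed to make the symmetric difference small [8]; see [9] for recent developments. For Gaussian measure, De, Nadimpalli and Servedio show that $2^{\Theta(\sqrt d)}$ facets are necessary and sufficient [10]. They use Nazarov's random polytopes [11] and an $O(\log N)$ bound on the convex influence of an intersection of $N$ half-spaces. These two lower bounds concern sets that overlap a ball substantially. A bound $1+\epsilon$ on the ratio of normalized second moments is a much weaker hypothesis, because it tolerates a loss of volume exponential in $\epsilon d$.

The trade-off between the two terms of (1) does not appear to have been determined. This paper gives a dimension-free lower bound for arbitrary convex cells, with no lattice or other structure assumed. The method is to observe a cell through a small Gaussian noise, as in stochastic localization [12], and to charge nearby facets to the entropy. It was suggested by the satisfiability coding lemma [13], which charges critical clauses in a similar way.

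## 2 Competitive learning with an edge penalty

### 2.1 Hebbian graphs

Unless otherwise stated, the input $X$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$. Logarithms are natural, $H$ is discrete entropy, $h$ is differential entropy, and $\kappa_d$ is the volume of the unit ball.

Let $p_1,\dots,p_k$ be distinct prototypes. Let $I$ be the index of the one nearest to $X$, so that $\mathcal Q=\mathbb E|X-p_I|^2$. Set $E_{ij}=1$ if, with positive probability, $p_i$ and $p_j$ are the two prototypes nearest to $X$, and $E_{ij}=0$ otherwise. For fixed prototypes, this is the graph that the Hebbian rule eventually builds from independent observations. The norm $\|E\|_2$ is the spectral norm, and the *winner degree* is

$$\bar N=\mathbb E\deg(I).$$

The results concern all positions of the prototypes. They therefore apply whether the prototypes are the weights of a vanilla layer or the outputs of a dual one.

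**Lemma 2.1 (Edges and facets).** *The Voronoi cell of $p_i$ has at most $\deg(i)$ facets. Moreover,*

$$\bar N\le\|E\|_2^2,\qquad \|E\|_2\le\max_i\deg(i).$$

*Proof.* The first assertion is essentially in [1]. The bisectors between $p_i$ and the other prototypes are distinct hyperplanes. A facet lying in the bisector of $p_i$ and $p_j$ thus contains a point on none of the others. In a neighborhood of that point, $p_i$ and $p_j$ are the two nearest prototypes, so $E_{ij}=1$.

Next, $\deg(i)=|Ee_i|^2\le\|E\|_2^2$. Finally, the spectral norm of a symmetric nonnegative matrix is at most its largest row sum. ∎

### 2.2 Sparsity theory for a competitive layer

For $0<\eta\le1$ and $M\ge1$, define

$$\varphi(\eta,M)=\frac{\eta^2}{2000\,\log(2000M/\eta^2)} . \tag{2}$$

This function increases with $\eta$. No attempt is made to optimize numerical constants.

Shannon's bound says that an error $D$ per feature requires $H(I)/d\ge\frac12\log(1/D)$. The first theorem adds a term that depends on the number of facets.

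**Theorem 2.2 (Facets and distortion).** *Partition $\mathbb R^d$, up to null sets, into finitely many convex polyhedra $V_i$ with nonempty interiors. Let $V_i$ have $N_i$ facets and an arbitrary prototype $p_i$, and let $I$ be the index of the cell containing $X$. Suppose that $\mathbb EN_I\le Md$ with $M\ge1$, and that $D=\mathbb E|X-p_I|^2/d<1$. Then*

$$\frac{H(I)}d\ \ge\ \frac12\log\frac1D+\varphi(1-D,M).$$

Now fix a rate $R>0$ and allow at most $e^{Rd}$ prototypes. Shannon's limit for $\mathcal Q/d$ is then $e^{-2R}$. Below, $c_R$ and $C_R$ denote positive constants depending only on $R$.

**Theorem 2.3 (Price of sparsity).** *Let $M\ge3$.*

1. *Every set of at most $e^{Rd}$ prototypes with $\bar N\le Md$ satisfies*
$$\frac{\mathcal Q}d-e^{-2R}\ge\frac{c_R}{\log M}.$$
2. *If $M\le e^{Rd}$, there is a set of at most $e^{Rd}$ prototypes, all of degree at most $Md$, with*
$$\frac{\mathcal Q}d-e^{-2R}\le C_R\frac{\log\log M}{\log M}.$$

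Both theorems are proved in Section 3. In particular, Shannon's limit can be approached as $d\to\infty$ under a constraint $\bar N\le M_d\,d$ if and only if $M_d\to\infty$. The effect of the multiplier in (1) follows directly.

**Corollary 2.4 (Price of the edge penalty).** *Let $d\ge9$ and $e^{-Rd}\le\lambda\le1/d$. Over all sets of at most $e^{Rd}$ prototypes,*

$$\frac{c_R}{\log(1/\lambda)}\ \le\ \frac{\inf\mathcal L}d-e^{-2R}\ \le\ C_R\frac{\log\log(1/\lambda)}{\log(1/\lambda)} .$$

*Moreover, every such set with $\mathcal L\le d$ satisfies $\mathcal Q/d-e^{-2R}\ge c_R/\log(1/\lambda)$.*

*Proof.* One prototype at the origin has loss $d$, so only sets with $\mathcal L\le d$ matter for the infimum. For these, Lemma 2.1 gives $\bar N\le d^2/\lambda^2\le\lambda^{-3}d$. Part 1 of Theorem 2.3 with $M=\lambda^{-3}$ gives both lower bounds.

For the upper bound, apply part 2 with $M=\lambda^{-1/2}$. The penalty then contributes at most $\sqrt\lambda$ per feature. ∎

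Without the penalty, the least excess error is $O(\log d/d)$ by Lemma A.1. With $\lambda=d^{-100}$, it is already at least of order $1/\log d$.

### 2.3 The shape of a single cell

The normalized second moment of a convex body $P\subset\mathbb R^d$ with centroid $\mu$ is

$$G(P)=\frac{\int_P|x-\mu|^2\,dx}{d\,\operatorname{vol}(P)^{1+2/d}} .$$

Its minimum is attained by any ball $B$, and $G(B)=1/((d+2)\kappa_d^{2/d})\ge1/(2\pi e)$. For a single cell, the upper and lower bounds have the same order.

**Theorem 2.5 (Roundest polytope).** *Every polytope $P\subset\mathbb R^d$ with nonempty interior and at most $N$ facets satisfies*

$$\log\frac{G(P)}{G(B)}\ge\frac1{2000\log(2000N/d)}-\frac3d . \tag{3}$$

*If $2d\le N\le e^d$, some such polytope satisfies*

$$\log\frac{G(P)}{G(B)}\le\frac C{\log(N/d)} . \tag{4}$$

*Hence $\inf_P G(P)/G(B)=1+\Theta(1/\log(N/d))$ for $2d\le N\le e^{cd}$. All constants are absolute.*

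The proof is in Section 3. The remainder $3/d$ in (3) is small enough to give information about quantizers that are exactly optimal.

**Corollary 2.6 (Degree of optimal quantizers).** *Let the input be uniform on $[0,1]^d$, with $d\ge2$. For all sufficiently large $k$, every set of $k$ prototypes minimizing $\mathcal Q$ contains one of Hebbian degree at least*

$$\frac d{2000}\,e^{d/10000}-2d .$$

*In particular, $\|E\|_2$ is at least exponential in $d$ when $d$ is large.*

*Proof.* Let $\mathcal Q_k$ be the least error. Zador's bound [3, 4] states that

$$\limsup_{k\to\infty} k^{2/d}\mathcal Q_k\le\Gamma(1+2/d)\,\kappa_d^{-2/d}.$$

The right side is at most $(d+2)G(B)<d\,e^{2/d}G(B)$. Let $V_i$ range over the Voronoi cells inside the cube that have positive volume. By convexity,

$$\mathcal Q_k\ge d\sum_iG(V_i)\operatorname{vol}(V_i)^{1+2/d}\ge d\,k^{-2/d}\min_iG(V_i).$$

For large $k$, some cell therefore has $\log(G(V_i)/G(B))\le2/d$. By (3), its number $N$ of facets satisfies $\log(2000N/d)\ge d/10000$. At most $2d$ of these facets lie on the boundary of the cube. Each of the others gives an edge, as in Lemma 2.1. ∎

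## 3 Theoretical analysis

### 3.1 Selection of the facets

Two classical facts are used.

- If a density is proportional to $e^{-|x|^2/2-U(x)}$ on a convex set, with $U$ convex, then its covariance has all eigenvalues at most $1$ [14].
- A nonnegative random variable $\zeta$ with a log-concave density satisfies $\operatorname{Var}\zeta\le(\mathbb E\zeta)^2$ [15].

Consider a polyhedron with nonempty interior and outer unit facet normals $n_1,\dots,n_N$. Call $S\subset\{1,\dots,N\}$ *independent* if its normals are linearly independent, and let $\Pi_S$ be the orthogonal projection onto their span.

The next lemma bounds a weighted sum of the normals. The difficulty is that nearly opposite facets can carry very large weights. Such facets make the distribution thin, and a determinant is used to count the thin directions.

**Lemma 3.1 (Facet selection).** *Let $\xi$ have density $f$ proportional to $e^{-|x|^2/2-U(x)}$ on the polyhedron, where $U$ is a convex polynomial of degree at most two. Let $\Sigma$ be its covariance, and put*

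$$\Lambda=-\log\det\Sigma,\qquad u=-\mathbb E[\xi+\nabla U(\xi)].$$

*Then $d-\operatorname{tr}\Sigma\le\Lambda$. For every $a\in\mathbb R^d$ and $T>0$, there is an independent set $S$ such that*

$$\langle u,a\rangle\le|u|\,|\Pi_Sa|+\Lambda\sqrt T,\qquad |S|\le\Lambda+\frac{|\Pi_Sa|^2}T . \tag{5}$$

*Proof.* The first assertion follows from $1-x\le-\log x$, applied to the eigenvalues of $\Sigma$.

Let $\mu=\mathbb E\xi$. Let $\delta_j>0$ be the distance from $\mu$ to the hyperplane of facet $j$, and let $\nu_j$ be the surface integral of $f$ over that facet. Apply the divergence theorem to $f$ times a constant vector, and then to $(x-\mu)f$. This gives

$$u=\sum_j\nu_jn_j,\qquad
\sum_j\nu_j\delta_j=d-\operatorname{tr}\Sigma-\mathbb E\langle\nabla U(\xi)-\nabla U(\mu),\xi-\mu\rangle\le\Lambda, \tag{6}$$

where the inequality uses the convexity of $U$.

Put $w_j=n_j/\delta_j$. The variable $1-\langle w_j,\xi-\mu\rangle$ is nonnegative and log-concave, with mean $1$. Hence $w_j^\top\Sigma w_j\le1$.

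For an independent set $S$, let $W_S$ be the matrix with columns $w_j$, $j\in S$. Let the columns of $O$ be an orthonormal basis of their span. Hadamard's inequality gives

$$1\ge\det(W_S^\top\Sigma W_S)=\det(W_S^\top W_S)\det(O^\top\Sigma O).$$

By interlacing, $\det(O^\top\Sigma O)$ is at least the product of the $|S|$ smallest eigenvalues of $\Sigma$. This product is at least $\det\Sigma$, since no eigenvalue exceeds $1$. Therefore

$$\log\det(W_S^\top W_S)\le\Lambda . \tag{7}$$

Choose an independent set $S$ maximizing

$$\Psi(S)=\frac{|\Pi_Sa|^2}T+\log\det(W_S^\top W_S)-|S|,\qquad\Psi(\varnothing)=0 .$$

The second inequality in (5) follows from $\Psi(S)\ge0$ and (7).

Let $j$ be any index with $\rho=|w_j-\Pi_Sw_j|>0$, and put $b=\langle w_j,a-\Pi_Sa\rangle/\rho$. Adding $j$ to $S$ increases $|\Pi_Sa|^2$ by $b^2$ and multiplies the determinant by $\rho^2$. By maximality, $b^2/T+\log\rho^2\le1$. Consequently

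$$\langle w_j,a-\Pi_Sa\rangle^2=\rho^2b^2\le b^2e^{1-b^2/T}\le T .$$

When $\rho=0$, the inner product vanishes and the same bound holds. Now (6) gives

$$\langle u,a\rangle=\langle u,\Pi_Sa\rangle+\sum_j\nu_j\delta_j\langle w_j,a-\Pi_Sa\rangle\le|u|\,|\Pi_Sa|+\Lambda\sqrt T . \qquad ∎$$

### 3.2 Entropy of a noisy cell

Two settings are treated together.

- In the *Gaussian setting*, $X$ and the partition are as in Theorem 2.2, and $\alpha=1$.
- In the *uniform setting*, $X$ is uniform on one polytope $P$, the index $I$ is constant, and $\alpha=0$.

In both cases, the density of $X$ on its cell is proportional to $e^{-\alpha|x|^2/2}$. Assume $\mathbb EN_I\le Md$ with $M\ge1$. Define

$$\mu_i=\mathbb E[X\mid I=i],\qquad D=\frac{\mathbb E|X-\mu_I|^2}d,\qquad Z=\frac{X-\mu_I}{\sqrt D},\qquad\eta=1-\alpha D,$$

and assume $\eta>0$. Since $\mathbb E|Z|^2=d$, the average divergence per feature of a cell from the Gaussian is

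$$\varepsilon:=\frac1d\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid I)\,\big\|\,\gamma\big)=\frac12\log(2\pi e)-\frac{h(Z\mid I)}d . \tag{8}$$

In the Gaussian setting $h(X\mid I)=h(X)-H(I)$, so $\varepsilon=H(I)/d-\frac12\log(1/D)$. In the uniform setting $\varepsilon=\frac12\log(2\pi eG(P))$, as in [5].

Let $g$ be an independent standard Gaussian vector, and put

$$\theta=\log\frac{2000M}{\eta^2},\qquad\sigma^2=\varphi(\eta,M)=\frac{\eta^2}{2000\,\theta},\qquad Y=Z+\sigma g .$$

The quantity to be bounded below is the entropy gain

$$\ell=h(Y\mid I)-h(Z\mid I).$$

#### 3.2.1 The conditional law of the noise

Given $(I,Y)$, the vector $\xi=-g=(Z-Y)/\sigma$ satisfies the hypotheses of Lemma 3.1. Its polyhedron is a translated dilate of the cell, so its normals depend only on $I$. Its potential is

$$U(x)=\frac\alpha2\big|\mu_I+\sqrt D\,(Y+\sigma x)\big|^2 .$$

Let $\Sigma,\Lambda,u$ be the corresponding functions of $(I,Y)$. Since $\nabla U(\xi)=\alpha\sigma\sqrt D\,X$,

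$$u=\mathbb E\big[g-\alpha\sigma\sqrt D\,X\,\big|\,I,Y\big].$$

Expanding $h(Z,Y\mid I)$ in both orders gives $h(\xi\mid I,Y)=\frac d2\log(2\pi e)-\ell$. A Gaussian has the largest entropy for a given covariance, so

$$\mathbb E\Lambda\le2\ell . \tag{9}$$

Next, $\mathbb E\langle g,Y\rangle=\sigma d$ and $\mathbb E\langle X,Y\rangle=\mathbb E\langle X-\mu_I,Z\rangle=\sqrt D\,d$. Thus

$$\mathbb E\langle u,Y\rangle=\sigma\eta d . \tag{10}$$

Finally, $\mathbb E\big|\mathbb E[g\mid I,Y]\big|^2=d-\mathbb E\operatorname{tr}\Sigma\le\mathbb E\Lambda$, and $\alpha^2D\,\mathbb E|X|^2\le d$. The triangle inequality in $L^2$ gives

$$(\mathbb E|u|^2)^{1/2}\le\sqrt{\mathbb E\Lambda}+\sigma\sqrt d . \tag{11}$$

#### 3.2.2 The selected subspace

Apply Lemma 3.1 with $a=Y/\sqrt{1+\sigma^2}$ and $T=8\theta$. Ties in the choice of $S$ are broken in a fixed order, so that $S$ is a measurable function of $(I,Y)$. Write $A=\mathbb E|\Pi_Sa|^2$.

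For each cell $i$, define

$$F_i(x)=\max_{S'}\Big\{\tfrac14|\Pi_{S'}x|^2-\theta|S'|\Big\},$$

where $S'$ ranges over the independent sets of that cell. Since $\int e^{|\Pi_{S'}x|^2/4}\,d\gamma=2^{|S'|/2}$,

$$\int e^{F_i}\,d\gamma\le\sum_{S'}\big(\sqrt2\,e^{-\theta}\big)^{|S'|}\le\exp\big(\sqrt2\,e^{-\theta}N_i\big).$$

The channel $z\mapsto(z+\sigma g)/\sqrt{1+\sigma^2}$ preserves $\gamma$. By data processing and (8), the average divergence of $\mathrm{Law}(a\mid I)$ from $\gamma$ is at most $\varepsilon d$. Apply the variational inequality $\int F\,d\pi\le\mathrm{KL}(\pi\|\gamma)+\log\int e^F d\gamma$ in each cell, and average. The result is

$$\frac A4-\theta\,\mathbb E|S|\le\mathbb EF_I(a)\le\varepsilon d+\sqrt2\,e^{-\theta}Md\le\varepsilon d+\frac{\eta^2d}{1000}.$$

By (5), $\theta\,\mathbb E|S|\le\theta\,\mathbb E\Lambda+A/8$. Hence

$$A\le8\Big(\theta\,\mathbb E\Lambda+\varepsilon d+\frac{\eta^2d}{1000}\Big). \tag{12}$$

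Suppose now that $\varepsilon\le\eta^2/1000$ and $\ell\le2\sigma^2d$. Then (9), (11) and (12) give

$$\mathbb E\Lambda\le4\sigma^2d,\qquad(\mathbb E|u|^2)^{1/2}\le3\sigma\sqrt d,\qquad A\le0.032\,\eta^2d .$$

Take expectations in the first inequality of (5). By (10) and the Cauchy–Schwarz inequality,

$$\frac{\sigma\eta d}{\sqrt{1+\sigma^2}}\le3\sigma\sqrt{dA}+4\sigma^2d\sqrt{8\theta}
\le\big(3\sqrt{0.032}+4\sqrt{0.004}\big)\,\sigma\eta d<0.8\,\sigma\eta d .$$

This is impossible, because $\sigma^2<0.01$. The following statement is thus established.

**Theorem 3.2 (Entropy growth).** *In either setting, let $\sigma^2=\varphi(\eta,M)$. If $\varepsilon\le\eta^2/1000$, then*

$$h(Z+\sigma g\mid I)-h(Z\mid I)>2\sigma^2d .$$

A standard Gaussian gains at most $\sigma^2d/2$ from the same noise. Both lower bounds come from this difference.

### 3.3 Lower bounds

*Proof of Theorem 2.2.* Replacing the prototypes by the centroids leaves the cells unchanged and does not increase $D$. This can only strengthen the claimed inequality, so assume $p_i=\mu_i$. The claim becomes $\varepsilon\ge\sigma^2$.

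This is immediate if $\varepsilon>\eta^2/1000$. Otherwise, Theorem 3.2 and the maximum entropy bound for $Y$ give

$$2\sigma^2d<\ell\le\frac d2\log\big(2\pi e(1+\sigma^2)\big)-h(Z\mid I)\le\varepsilon d+\frac{\sigma^2d}2 . \qquad ∎$$

*Proof of Theorem 2.3, part 1.* Put $D=\mathcal Q/d$ and $\eta_R=(1-e^{-2R})/2$. If $D\ge1-\eta_R$, the excess error is at least $\eta_R$, which suffices.

Otherwise, use Lemma 2.1, Theorem 2.2 and $H(I)\le Rd$. They give $R\ge\frac12\log(1/D)+\varphi(\eta_R,M)$, and hence

$$D-e^{-2R}\ge2e^{-2R}\varphi(\eta_R,M)\ge\frac{c_R}{\log M}. \qquad ∎$$

*Proof of inequality (3).* Put $\beta=\log(G(P)/G(B))\ge0$ and $\sigma^2=\varphi(1,N/d)$. The claim is $\beta\ge\sigma^2-3/d$. It holds trivially unless $\sigma^2>3/d$ and $\beta<1/1000$, so assume both.

The first condition forces $d>45000$. Stirling's formula then gives

$$\frac12\log\big(2\pi eG(B)\big)\le\frac{\log(4d)}{2d}<\frac1{2000}.$$

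Thus $\varepsilon=\beta/2+\frac12\log(2\pi eG(B))<1/1000$, and Theorem 3.2 applies in the uniform setting.

The vector $Z$ is uniform on a polytope, of volume $v$ say. Define $r$ by $v=\kappa_dr^d$. Since $\mathbb E|Z|^2=d$, we have $e^\beta=(d+2)/r^2$. Compare $Y$ with the probability density

$$q(y)=\frac1{2v}\min\big\{1,(r/|y|)^{2d}\big\}.$$

With $\tau=d\log(|Y|/r)$, this comparison gives

$$h(Y)\le-\mathbb E\log q(Y)=\log(2v)+2\,\mathbb E\tau_+ .$$

The density of $Y$ is at most $1/v$. Hence $\mathbb P(\tau\le-s)\le e^{-s}$ for $s\ge0$, and so $\mathbb E\tau_+\le\mathbb E\tau+1$. By Jensen's inequality,

$$2\,\mathbb E\tau\le d\log\frac{d(1+\sigma^2)}{r^2}\le d\beta+d\sigma^2 .$$

Since $h(Z)=\log v$, it follows that

$$2\sigma^2d<\ell\le\log2+2+d\beta+d\sigma^2 .$$

Therefore $\beta>\sigma^2-3/d$. ∎

### 3.4 Constructions

The first construction is a product of short codes, as in [7]. Its Hebbian graph is sparse because the second winner changes only one block.

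*Proof of Theorem 2.3, part 2.* Let $m=\lfloor\log M/(2R)\rfloor$, so that $m\le d/2$. If $m<2$, then $3\le M<e^{4R}$. One prototype at the origin then suffices for a suitable $C_R$.

Otherwise, split the coordinates into blocks whose sizes lie between $m$ and $2m$. In each block take the prototypes of Lemma A.1, and form the Cartesian product. It has at most $e^{Rd}$ points, and

$$\frac{\mathcal Q}d-e^{-2R}\le C\,\frac{\log(2m)}m\le C_R\frac{\log\log M}{\log M}.$$

Almost surely, each block has a unique winner. A prototype that differs from the overall winner in two or more blocks cannot be second. Indeed, restoring one of those blocks gives a strictly closer prototype that is still different from the winner. Every degree is therefore at most $d\,e^{2Rm}\le Md$. ∎

The second construction is Nazarov's random polytope [11], with a different choice of parameters and an enclosing cube.

*Proof of inequality (4).* Put $t=\sqrt{\log(N/d)}$ and $K=d/t^2\ge1$. If $t$ is below an absolute constant, a cube suffices, since it has $2d$ facets and $G=1/12$. Assume from now on that $t$ is large.

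Let $\bar\Phi$ be the standard Gaussian upper tail, and put $L=\lceil K/\bar\Phi(t)\rceil$. For independent standard Gaussian vectors $g_1,\dots,g_L$, define

$$P=[-t,t]^d\cap\big\{x:\langle g_j,x\rangle\le t\sqrt d\ \text{ for all }j\big\}.$$

This polytope has at most $2d+L\le de^{t^2}=N$ facets. A point of the cube with norm $r\sqrt d$ belongs to $P$ with probability

$$\psi(r)=\big(1-\bar\Phi(t/r)\big)^L .$$

Since $L\bar\Phi(t)\le2K$, we have $\psi(r)\ge e^{-4K}$ for $r\le1$. The function $x\mapsto\bar\Phi(x)e^{x^2/2}$ is decreasing. Hence, for $r=e^{s/t^2}$ with $0\le s\le t^2/2$,

$$\psi(r)\le\exp\Big(-Ke^{t^2(1-r^{-2})/2}\Big)\le\exp\big(-Ke^{s/2}\big). \tag{13}$$

Let $B$ be the centered ball of radius $\sqrt d$. Define

$$J_0=\frac{\operatorname{vol}(P\cap B)}{\operatorname{vol}B},\qquad
J_1=\frac{t^2}{\operatorname{vol}B}\int_P\Big(\frac{|x|^2}d-e^{20/t^2}\Big)_+dx .$$

First consider $J_0$. If a standard Gaussian vector $g$ lies in $[-t/2,t/2]^d$ and $|g|\ge\sqrt d/2$, then the radius of $B$ in direction $g$ lies in $[-t,t]^d$. By the chi-square Chernoff bound, the cube therefore contains a fraction of $B$ that is at least

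$$\big(1-2\bar\Phi(t/2)\big)^d-e^{-0.3d}\ge\tfrac12e^{-K}.$$

Thus $\mathbb EJ_0\ge\frac12e^{-5K}\ge e^{-6K}$.

For $J_1$, note that $\operatorname{vol}(rB)=e^{Ks}\operatorname{vol}B$, and that $t^2(r^2-1)\le4s$ in the range of (13). Beyond that range, use the monotonicity of $\psi$, the bound $|x|^2\le t^2d$ on the cube, and $\operatorname{vol}B\ge2^d$. This gives

$$\mathbb EJ_1\le\int_{10}^\infty4Ks\,e^{Ks-Ke^{s/2}}\,ds+t^{d+4}\exp\big(-Ke^{t^2/4}\big)\le2e^{-90K}.$$

For the integral, we used $e^{s/2}\ge14s$ when $s\ge10$, together with $4Ks\le e^{4Ks}$. For the other term, we used $t^{d+4}\le\exp(5Kt^2\log t)$ and the assumption that $t$ is large.

Some realization therefore has $J_0-J_1\ge e^{-7K}$. For this realization $\operatorname{vol}P\ge e^{-7K}\operatorname{vol}B$, and $J_1\le J_0$ implies

$$\frac1{d\operatorname{vol}P}\int_P|x|^2\,dx\le e^{20/t^2}+t^{-2}\le e^{21/t^2}.$$

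The moment about the centroid is no larger. Consequently

$$\frac{G(P)}{G(B)}\le\frac{d+2}d\,e^{21/t^2}e^{14K/d}\le e^{37/t^2},$$

which proves (4).

Finally, suppose $2d\le N\le e^{cd}$. Then $\log(2000N/d)\le12\log(N/d)\le12cd$. For a small absolute $c$, the term $3/d$ in (3) is at most half of the first term. This gives the last assertion of Theorem 2.5. ∎

## 4 Conclusion

A sparse Hebbian graph has a cost in accuracy that does not vanish as the dimension grows. At a fixed rate, an excess error $\epsilon$ on Gaussian inputs requires a winner degree of $d\exp(\Omega(1/\epsilon))$ for small $\epsilon$. In sufficiently high dimension, a degree of $d\exp(O(\epsilon^{-1}\log(1/\epsilon)))$ is enough. The lower bound comes from the convexity of the cells, so no training rule or parametrization of the prototypes can avoid it.

The results concern distinct prototypes and the Hebbian graph of the input distribution. A finite sample may reveal only a subgraph, and the lower bounds are not claimed for that subgraph.

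For one polytope, the order of the loss is exactly $1/\log(N/d)$. For a Voronoi partition, a factor $\log\log M$ between the two bounds remains open. By Theorem 2.5, the second moment of a single polytope does not force this factor. What is not known is whether cells that round can also fit together.

## References

[1] T. Martinetz and K. Schulten. Topology representing networks. *Neural Networks* 7 (1994).

[2] G. Cirrincione, P. Barbiero, G. Ciravegna and V. Randazzo. Gradient-based competitive learning: theory. arXiv:2009.02799 (2020).

[3] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* 28 (1982).

[4] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer (2000).

[5] R. Zamir and M. Feder. On lattice quantization noise. *IEEE Transactions on Information Theory* 42 (1996).

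[6] T. Liu. Optimality of the $D_4$ lattice quantizer. arXiv:2611.00100 (2026).

[7] A. Gupta, S. Verdú and T. Weissman. Rate-distortion in near-linear time. *IEEE International Symposium on Information Theory* (2008).

[8] M. Ludwig, C. Schütt and E. Werner. Approximation of the Euclidean ball by polytopes. *Studia Mathematica* 173 (2006).

[9] Y. Gorodzha, S. Hoehner and G. Kur. Approximating the Euclidean ball by polytopes: surprising rates in high dimensions. arXiv:2610.34651 (2026).

[10] A. De, S. Nadimpalli and R. A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575 (2023).

[11] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Springer (2003).

[12] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23 (2013).

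[13] R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. *IEEE Symposium on Foundations of Computer Science* (1997).

[14] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22 (1976).

[15] S. Karlin, F. Proschan and R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics* 11 (1961).

[16] A. D. Wyner. Communication of analog data from a Gaussian source over a noisy channel. *Bell System Technical Journal* 47 (1968).

## A Appendix

### A.1 Prototypes for one block

The following random coding estimate is classical; see [16]. A short proof is included for completeness.

**Lemma A.1 (Short codes).** *For $m\ge2$ and $R>0$, there is a set of at most $e^{Rm}$ prototypes in $\mathbb R^m$ whose Gaussian quantization error satisfies*

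$$\frac{\mathcal Q}m\le e^{-2R}+C\,\frac{\log m}m,$$

*where $C$ is absolute.*

*Proof.* Let $k=\lfloor e^{Rm}\rfloor$ and $D=(2m^2/k)^{2/m}$. Then

$$D\le e^{-2R}(4m^2)^{2/m}\le e^{-2R}+C\,\frac{\log m}m .$$

If $D\ge1$, take one prototype at the origin. Otherwise, draw independent uniform unit vectors $\omega_1,\dots,\omega_k$.

For a fixed unit vector $v$, the cap $\{\omega:\langle\omega,v\rangle\ge\sqrt{1-D}\}$ projects onto an $(m-1)$-dimensional ball of radius $\sqrt D$. Since $\kappa_m\le2\kappa_{m-1}$, its probability is at least $D^{m/2}/(2m)=m/k$. All $k$ vectors miss it with probability at most $e^{-m}$. Some realization therefore satisfies

$$b:=\mathbb E\max_j\langle X,\omega_j\rangle\ge\big(\sqrt{1-D}-2e^{-m}\big)\,\mathbb E|X| .$$

The Gaussian Poincaré inequality gives $(\mathbb E|X|)^2\ge m-1$. Hence $b^2\ge(m-1)(1-D-4e^{-m})$, which is trivial when the right side is negative. The prototypes $b\omega_j$, with any repetitions removed, have error

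$$m-b^2\le m\big(D+1/m+4e^{-m}\big).$$

The claim follows after enlarging $C$. ∎
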